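\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}

\begin{document}
\title{$\Gamma$-sequenceability with arbitrary forbidden sums\\ in abelian groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A subset $A$ of an abelian group is $\Gamma$-sequenceable if it has an ordering whose partial sums satisfy $s_j-s_i\neq0$ along the edges of a graph $\Gamma$. We ask what happens when each edge forbids its own arbitrary set of values in place of $0$.

Let $|A|=n$, and suppose that each index is involved in at most $d\leq n/131$ forbidden values. Suppose also that the total sum is allowed for $s_n-s_0$, and that no element of $A$ is forbidden as a single term in the positions $2,\dots,n-1$. We prove that, in every abelian group, at least $e^{-320d}n!$ orderings of $A$ avoid all the forbidden values. Both the range of $d$ and the exponent are best possible up to absolute constants. The proof repairs a random ordering with a stack, and rests on a Littlewood-Offord bound for connected systems of interval sums.

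As an application, a list of $n$ nonzero elements of an abelian group, none repeated more than $\mu$ times, is $\Gamma$-sequenceable whenever $\Gamma$ has maximum degree at most $n/(131\mu)$. We also obtain a completion theorem for partial sequencings, and a grasshopper theorem with $n/131$ mines per jump in every abelian group.
\end{abstract}

\section{Introduction}
Given an ordering $(v_1,\dots,v_n)$ of a finite subset $A$ of an abelian group $G$, write $s_0=0$ and $s_j=v_1+\dots+v_j$. Graham conjectured in 1971 that every subset of $\Z_p\setminus\{0\}$ has an ordering for which $s_1,\dots,s_n$ are distinct, and Alspach and Liversidge \cite{AL} stated a version for all abelian groups. Together with earlier work (see \cite{BBKMM,BK}), a theorem of Pham and Sauermann \cite{PS} settled Graham's conjecture for large primes. Kuang and Wang \cite{KW} and Nguyen, Tran and Vu \cite{NTV} then treated all sufficiently large subsets of finite abelian groups. For nonabelian groups see \cite{KW2}.

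Sparser versions of the problem have also been studied. Costa and Della Fiore \cite{CD,CD2} call an ordering a \emph{$t$-weak sequencing} if $s_i\neq s_j$ for $0<j-i\leq t$. Costa \cite{C} calls it a \emph{$\Gamma$-sequencing}, for a graph $\Gamma$ on $\{1,\dots,n\}$, if $s_i\neq s_j$ for every edge $\{i,j\}$. He proved that $n$-subsets of $\Z_p\setminus\{0\}$ have $\Gamma$-sequencings when $p>n^2$ and $n$ is large in terms of the maximum degree of $\Gamma$.

In this last formulation the partial sums are a proper colouring of $\Gamma$ by elements of $G$. Such colourings have a well-known inhomogeneous version, due to Jaeger, Linial, Payan and Tarsi \cite{JLPT}, in which every edge forbids a difference of its own. This suggests a question that we have not found in the literature.

\begin{quote}
Suppose that a set $F_{ij}\subseteq G$ is forbidden for each difference $s_j-s_i$. How many forbidden values per index can an arbitrary $n$-set avoid?
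\end{quote}

A greedy choice handles $d$ forbidden values per index until only $d$ elements are left, so the difficulty lies in finishing. The theorems quoted above concern the value $0$ only, and the proof in \cite{C} relies on a subset without short zero sums. The closest result we know for arbitrary values is the grasshopper theorem of K\'os \cite{K}. It says that $n$ distinct \emph{integers} can be ordered so that $s_1,\dots,s_{n-1}$ avoid a given set of about $n/2$ points. Its proof uses the polynomial method, and it does not constrain pairs of partial sums. Orderings that largely avoid prescribed sets also appear as a tool in \cite{BK}. We show that the answer to the question is linear in $n$, uniformly over all abelian groups.

The paper is organized as follows. In Section 2 we prove a Littlewood-Offord bound for a uniformly random ordering. It states that a connected triangular system of $m$ equations between partial sums, perturbed by at most $2m$ individual entries, holds with probability at most $(3e/n)^m$.

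In Section 3 we describe a procedure that reads a random ordering once and keeps on a stack the entries that cannot yet be placed. The idea of repairing a random ordering locally is taken from \cite{PS}. The analysis uses witness trees in the manner of Moser and Tardos \cite{MT}, counted through Dyck words as in \cite{EP}. Here a positive proportion of the positions may need repair, and a repair may cause further repairs at distant positions. The bound of Section 2 controls these cascades.

Section 4 contains the main result. Assume that the sum of $A$ is not in $F_{0n}$, that $F_{j-1,j}\cap A=\emptyset$ for $2\leq j\leq n-1$, and that
$$|F_{jn}|+\sum_{i<j}|F_{ij}|\leq d\leq\frac{n}{131}\qquad(1\leq j\leq n-1).$$
Then a uniformly random ordering of $A$ satisfies
$$\PP[\,s_j-s_i\notin F_{ij}\mbox{ for all }i<j\,]\geq e^{-320d}.$$
We also show that $1/131$ cannot be replaced by a constant larger than $1/2$, nor $320$ by a constant smaller than $1/32$.

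In Section 5 we return to $\Gamma$-sequenceability, and treat multisets, the completion of partial orderings and the grasshopper problem. When $A$ is a large set in a finite group and only $0$ is forbidden, existence is already known from \cite{KW,NTV}, with no restriction on the degree. In that case our contribution is the count and the completion theorem.

\section{A Littlewood-Offord bound for connected systems}
Throughout the paper $G$ is an abelian group, finite or infinite, and $\Sigma(A)$ is the sum of the elements of $A$. We begin with sums over disjoint sets of positions. For $q=2$ the argument below is the standard one of \cite[Lemma 4.1]{PS}, and the device of leaving a largest block unexposed is used in \cite{NTV}.

\begin{lem}\label{blocks}
Let $(x_1,\dots,x_N)$ be a uniformly random ordering of an $N$-subset of $G$. Let $I_1,\dots,I_q$ be a partition of $\{1,\dots,N\}$ into nonempty sets, and let $g_1,\dots,g_q\in G$. Then
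$$\PP\Big[\sum_{u\in I_r}x_u=g_r\mbox{ for all }r\Big]\leq\Big(\frac eN\Big)^{q-1}.$$
\end{lem}
\begin{proof}
Assume $|I_1|\leq\dots\leq|I_q|$, and expose the entries of $I_1,\dots,I_{q-1}$ in this order, one at a time. The last entry of $I_r$ is uniform on a set of size
$$1+|I_{r+1}|+\dots+|I_q|>\frac{(q-r)N}{q},$$
and at most one of its values gives the sum $g_r$. Hence the probability is at most $q^{q-1}/((q-1)!\,N^{q-1})$. Finally, $q^{q-1}/(q-1)!=\prod_{r=1}^{q-1}(1+1/r)^r\leq e^{q-1}$.
\end{proof}

From now on $(x_1,\dots,x_n)$ is a uniformly random ordering of an $n$-set $A\subseteq G$. We put $y_0=0$ and $y_i=x_1+\dots+x_i$.

\begin{prop}\label{system}
Let $M\subseteq D\subseteq\{1,\dots,n-1\}$, with $|M|=m\geq1$ and $|D|\leq2m$. For each $t\in M$ consider an equation
\begin{equation}\label{eq}
y_{\alpha(t)}-y_{\beta(t)}+x_t+\Lambda_t=f_t,
\end{equation}
where $0\leq\alpha(t),\beta(t)<t$, $f_t\in G$, and $\Lambda_t$ is a fixed integer combination of the $x_u$ with $u\in D$ and $u<t$. Suppose that the edges $\{\alpha(t),\beta(t)\}$, $t\in M$, form a connected multigraph, with loops allowed. Then all the equations hold with probability at most $(3e/n)^m$.
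\end{prop}
\begin{proof}
We distinguish two cases.

CASE 1: $m\geq n/3$. Equation \eqref{eq} determines $x_t$ from $x_1,\dots,x_{t-1}$. So the probability is at most
$$\prod_{t\in M}\frac1{n-t+1}\leq\frac1{m!}\leq\Big(\frac em\Big)^m\leq\Big(\frac{3e}n\Big)^m.$$

CASE 2: $m<n/3$. Put $N=n-|D|>n/3$. Let $z_k$ be the sum of the first $k$ entries whose indices are not in $D$, and let $\kappa(i)=|\{1,\dots,i\}\setminus D|$. Since $n\notin D$, we have $\kappa(i)\leq N-1$ for $i<n$. Separating the entries indexed by $D$, we rewrite \eqref{eq} as
\begin{equation}\label{eq2}
z_{\kappa(\alpha(t))}-z_{\kappa(\beta(t))}+x_t+\Lambda'_t=f_t,
\end{equation}
where $\Lambda_t'$ again involves only the $x_u$ with $u\in D$ and $u<t$. The multigraph with edges $\{\kappa(\alpha(t)),\kappa(\beta(t))\}$ is an image of a connected multigraph, so it is connected. Let $k_1<\dots<k_q$ be its vertices.

Go through $M$ in increasing order. Keep $t$ if its edge is not a loop and forms no cycle with the edges kept so far. The kept edges form a spanning tree, so $m-q+1$ indices are discarded. If $t$ is discarded, the ends of its edge are joined by a possibly empty path of kept edges with smaller indices. Using the equations along this path, we eliminate the two $z$-terms from the equation of $t$. Hence the system implies
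\begin{equation}\label{eq3}
x_t=\varphi_t(x_u:u\in D,\ u<t)\qquad\mbox{for every discarded }t,
\end{equation}
where the $\varphi_t$ are fixed functions.

Expose only the entries indexed by $D$, in increasing order. Each is uniform on more than $N$ elements, so \eqref{eq3} holds with probability at most $N^{-(m-q+1)}$.

Conditional on these entries, the other ones are a uniformly random ordering of a known $N$-set. The equations of the spanning tree now prescribe all the differences $z_{k_{r+1}}-z_{k_r}$. These are sums over $q-1$ disjoint nonempty sets of positions. The remaining positions form a nonempty set, because $k_q\leq N-1$, and their sum is prescribed too, because the total is known. By Lemma \ref{blocks}, the conditional probability is at most $(e/N)^{q-1}$. The product of the two bounds is at most $(e/N)^m\leq(3e/n)^m$.
\end{proof}

\section{Repairing a random ordering}
\begin{defn}\label{def}
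Let $A$ be an $n$-subset of $G$, and let $\F=(F_{ij})_{0\leq i<j\leq n}$ be a family of subsets of $G$. An ordering of $A$ is an \emph{$\F$-sequencing} if $s_j-s_i\notin F_{ij}$ for all $i<j$. The family is \emph{admissible} for $A$ if
\begin{itemize}
\item[(a)] $\Sigma(A)\notin F_{0n}$;
\item[(b)] $F_{j-1,j}\cap A=\emptyset$ for $2\leq j\leq n-1$.
\end{itemize}
It has \emph{degree at most $d$} if $|F_{jn}|+\sum_{i<j}|F_{ij}|\leq d$ for $1\leq j\leq n-1$.
\end{defn}

Condition (a) is necessary. Condition (b) cannot simply be dropped, since one could then forbid the same element of $A$ in every position, with degree $2$. The degree condition is weaker than a bound on the maximum degree of the multigraph with $|F_{ij}|$ edges between $i$ and $j$.

In this section $\F$ is admissible of degree at most $d$, where $d\geq1$ is an integer and $n\geq131d$. For $1\leq j\leq n-1$, let $E_j$ consist of the following pairs:
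\begin{itemize}
\item $(i,f)$ with $f\in F_{ij}$, where $i\leq j-2$ or $(i,j)=(0,1)$;
\item $(0,\Sigma(A)-f)$ with $f\in F_{jn}$.
\end{itemize}
By admissibility, an ordering is an $\F$-sequencing if and only if $s_j-s_i\neq f$ for all $1\leq j\leq n-1$ and $(i,f)\in E_j$. Moreover $|E_j|\leq d$, and
\begin{equation}\label{gap}
i\leq j-2\quad\mbox{whenever }j\geq2\mbox{ and }(i,f)\in E_j.
\end{equation}

\paragraph{The procedure.}
We keep a list $(v_1,\dots,v_k)$, with partial sums $s_0,\dots,s_k$, and a stack. Both are empty at the start. At each time $t=1,\dots,n-1$ we do the following.
\begin{enumerate}
\item If the stack is empty, propose $v_{k+1}=x_t$. If instead $x_u$ is on top of the stack, propose $v_{k+1}=x_t$ and $v_{k+2}=x_u$.
\item If $s_j-s_i\neq f$ for each proposed position $j$ and each $(i,f)\in E_j$, \emph{accept}: extend the list, and remove $x_u$ from the stack if it was used.
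\item Otherwise \emph{reject}: leave the list unchanged and put $x_t$ on top of the stack.
\end{enumerate}
Let $h_t$ be the height of the stack after time $t$, with $h_0=0$. The list then has length $t-h_t$, and the positions proposed at time $t$ are at most $t$. If $h_t=0$, the first $t$ entries of the list are a permutation of $x_1,\dots,x_t$, so $s_t=y_t$. The procedure \emph{succeeds} if $h_{n-1}=0$. In that case we set $v_n=x_n$ and obtain an $\F$-sequencing.

\paragraph{Excursions.}
Stop the procedure at a time $\tau\leq n-1$. An \emph{excursion} is an interval of times $(a,b]$ with $h_a=0$ and $h_t>0$ for $a<t<b$, of one of two kinds. It is \emph{closed} if $h_b=0$ and $b\geq a+2$. It is \emph{open} if $b=\tau$ and $h_\tau>0$. Every time $t$ with $h_t>0$ lies in exactly one excursion.

The \emph{pattern} of an excursion is its sequence of rejections and acceptances. Inside an excursion a rejection raises the height by one and an acceptance lowers it by one. So an excursion with $r$ rejections has length at most $2r$. At each time of the excursion, the pattern determines which $x_u$ are on the stack, which are proposed, and which occupy the positions of the list after $a$. All these indices $u$ lie in $(a,b]$.

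\paragraph{Witnesses.}
Consider a rejection at a time $t\in(a,b]$, when the list has length $k$. Its \emph{reason} is a triple $(j,i,f)$ such that $j$ is a proposed position, $(i,f)\in E_j$ and $s_j-s_i=f$. If there are several, we take the first in a fixed order. By \eqref{gap} we have $i\leq k<t$, so $s_i$ is a partial sum of the list already built. If $h_i>0$, we say that the rejection \emph{points to} the excursion containing the time $i$. This is either $(a,b]$ itself or an earlier closed excursion.

Suppose that $h_\tau>0$. Take the smallest family of excursions that contains the open one, and contains every excursion to which one of its rejections points. This family, together with the patterns and the reasons of all its rejections, is the \emph{witness} of the run. The \emph{size} $m(W)$ of a witness $W$ is its number of rejections. Let $\mathcal W_\tau$ be the set of witnesses that occur for at least one ordering of $A$.

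\begin{lem}\label{one}
Each $W\in\mathcal W_\tau$ occurs with probability at most $(3e/n)^{m(W)}$.
\end{lem}
\begin{proof}
Let $D$ be the union of the excursions of $W$, and let $M$ be the set of its rejection times. Then $|D|\leq2|M|$. Assume that $W$ occurs. Let $t\in M$ lie in the excursion $(a,b]$ and have reason $(j,i,f)$.

The proposed value of $s_j$ is $y_a+x_t$ plus a sum of entries $x_u$ with $a<u<t$, and the pattern tells us which ones. Set $\alpha(t)=a$.

If $h_i=0$, then $s_i=y_i$, and we set $\beta(t)=i$. If $h_i>0$, then $i$ lies in an excursion $(a',b']$ of $W$. In this case $s_i$ is $y_{a'}$ plus a sum of entries $x_u$ with $u\in(a',b']$ and $u<t$, again specified by the pattern, and we set $\beta(t)=a'$. Which alternative holds can be read from $W$, since $W$ contains every excursion pointed to.

Thus $s_j-s_i=f$ is an equation of the form \eqref{eq} that depends only on $W$. Every edge $\{\alpha(t),\beta(t)\}$ contains the left end of an excursion of $W$. By the minimality of the family, each of these left ends is joined by a path to the left end of the open excursion. So the multigraph is connected, and Proposition \ref{system} applies.
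\end{proof}

\begin{lem}\label{count}
We have $\sum_{W\in\mathcal W_\tau}(16d)^{-m(W)}\leq1/3$.
\end{lem}
\begin{proof}
Let $c_r$ be the $r$-th Catalan number. There are $c_{r-1}$ patterns of closed excursions with $r$ rejections, and each has $2r-1$ times of positive height. There are at most $c_r$ patterns of open excursions with $r$ rejections. Indeed, move the first rejection to the end, and then append acceptances until the height is zero. This gives a Dyck word of length $2r$ from which the pattern can be recovered.

Define a \emph{branch} recursively. It is a label in $\{1,\dots,2d\}$, possibly followed by these data: a closed pattern with $r\geq1$ rejections, one of its $2r-1$ times of positive height, and a sequence of $r$ branches. Give a branch with $m$ labels in total the weight $(16d)^{-m}$. Let $T_\ell$ be the total weight of the branches of depth at most $\ell$, with $T_0=0$. Since $(2r-1)c_{r-1}=\frac12\binom{2r}{r}$,
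$$T_{\ell+1}=\frac18\Big(1+\frac12\sum_{r\geq1}\binom{2r}{r}T_\ell^{\,r}\Big).$$
Now $\sum_{r\geq0}\binom{2r}{r}z^r=(1-4z)^{-1/2}$ equals $2$ at $z=3/16$. So $T_\ell\leq3/16$ implies $T_{\ell+1}\leq3/16$, and
\begin{equation}\label{branches}
\mbox{the total weight of all branches is at most }3/16.
\end{equation}

We encode a witness by the pattern of its open excursion, followed by one branch for each rejection in that pattern. The open excursion ends at $\tau$, so its pattern locates it. We then visit the rejections depth first. For a rejection in an excursion already located, the proposed positions are known, so a label in $\{1,\dots,2d\}$ specifies its reason $(j,i,f)$. If it points to an excursion $(a',b']$ not met before, we also record the pattern of that excursion and the number $i-a'$. These data locate it, and we encode its rejections in the same way.

The code determines the witness and has one label for each rejection. By \eqref{branches}, the sum in the statement is at most
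$$\sum_{r\geq1}c_r\Big(\frac3{16}\Big)^r=\frac{1-\sqrt{1-3/4}}{3/8}-1=\frac13.\qedhere$$
\end{proof}

We can now bound the probability that the stack is nonempty at a given time, however late. The second statement below is needed only for counting.

\begin{prop}\label{stack}
Set $\epsilon=16ed/n$, so that $\epsilon\leq1/3$.
\begin{itemize}
\item[(a)] For $0\leq\tau\leq n-1$, we have $\PP[h_\tau>0]\leq\epsilon$.
\item[(b)] For $0\leq a<b\leq n-1$, with probability at most $\epsilon$ we have both $h_a=0$ and $y_a+x_b-s_i=f$ for some $(i,f)\in E_{a+1}$.
\end{itemize}
\end{prop}
\begin{proof}
Note that $48ed/n\leq1$, because $48e<131$. Every witness has size at least $1$, so Lemmas \ref{one} and \ref{count} give
$$\PP[h_\tau>0]\leq\sum_{W\in\mathcal W_\tau}(16d)^{-m(W)}\Big(\frac{48ed}{n}\Big)^{m(W)}\leq\frac13\cdot\frac{48ed}{n}=\epsilon.$$

For (b), stop the procedure at time $a$. Treat $b$ as one additional rejection, with reason $(a+1,i,f)$, which points to the excursion containing $i$ if $h_i>0$. Build a witness starting from this rejection in place of the open excursion. All its excursions are closed and end by time $a$.

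In the proof of Lemma \ref{one}, we add $b$ to both $M$ and $D$. The equation $y_a+x_b-s_i=f$ has the form \eqref{eq} with $\alpha(b)=a$, and every vertex of the multigraph is joined to $a$ by a path. So a witness of size $m$ again has probability at most $(3e/n)^m$. It is now encoded by a single branch. By \eqref{branches}, the total probability is at most $\frac3{16}\cdot\frac{48ed}n\leq\epsilon$.
\end{proof}

\section{Existence and number of $\F$-sequencings}
\begin{thm}\label{main}
Let $A$ be an $n$-subset of an abelian group, and let $\F$ be admissible for $A$ and of degree at most $d$, where $d$ is a nonnegative integer. If $n\geq131d$, then $A$ has an $\F$-sequencing. Moreover, it has at least $e^{-320d}\,n!$ of them.
\end{thm}
\begin{proof}
If $d=0$, every ordering is an $\F$-sequencing, so assume $d\geq1$. Let $S$ be the event that the procedure succeeds. By Proposition \ref{stack}(a), $\PP[S]\geq1-\epsilon\geq2/3$, which proves existence.

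For the count, we bound the number of inputs that give the same output. Given an $\F$-sequencing $v$, call a pair $(a,b)$ with $a\geq0$ and $a+2\leq b\leq n-1$ \emph{suspect} if $s_a+v_b-s_i=f$ for some $(i,f)\in E_{a+1}$. Put
$$\Xi(v)=\sum_{(a,b)\ \mathrm{suspect}}2^{-(b-a)}.$$
For a successful input $x$, let $v(x)$ be the output, and let $L(x)$ be the total length of the excursions.

If $(a,b]$ is an excursion of $x$, then $x_{a+1}$ is rejected for position $a+1$. It stays at the bottom of the stack and is finally placed in position $b$. Hence $(a,b)$ is suspect for $v(x)$. Also, $x$ is determined by $v(x)$, the excursions and their patterns, and $(a,b]$ has at most $2^{b-a}$ possible patterns. Therefore, for every $v$,
$$\sum_{x:\,v(x)=v}4^{-L(x)}\leq\prod_{(a,b)\ \mathrm{suspect}}\big(1+2^{-(b-a)}\big)\leq e^{\Xi(v)}.$$
It follows that the number of $\F$-sequencings is at least
\begin{equation}\label{lower}
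\sum_{x\ \mathrm{successful}}4^{-L(x)}e^{-\Xi(v(x))}=n!\ \PP[S]\ \mathbb E\big[4^{-L}e^{-\Xi}\mid S\big].
\end{equation}

The total length $L$ is at most twice the number of times $\tau$ with $h_\tau>0$. So Proposition \ref{stack}(a) gives $\mathbb E[L\,\mathbf 1_S]\leq2\epsilon n$.

Next, if $h_a=h_{b-1}=h_b=0$, then $s_a=y_a$ and $v_b=x_b$. By both parts of Proposition \ref{stack}, the probability that $S$ holds and $(a,b)$ is suspect is at most $4\epsilon$. Hence
$$\mathbb E[\Xi\,\mathbf 1_S]\leq4\epsilon n\sum_{r\geq2}2^{-r}=2\epsilon n.$$
Since $\epsilon n=16ed$ and $\PP[S]\geq2/3$, Jensen's inequality shows that \eqref{lower} is at least
$$\frac23\,n!\,\exp\big(-48e(1+\ln4)\,d\big)\geq\frac23\,n!\,e^{-312d}\geq e^{-320d}\,n!.\qedhere$$
\end{proof}

\begin{rem}
The proof is constructive. One pass over a random ordering uses $O(nd)$ group operations and comparisons, and finds an $\F$-sequencing with probability at least $1-16ed/n$.
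\end{rem}

Only the constants in Theorem \ref{main} can be improved.

\begin{prop}\label{sharp}
\begin{itemize}
\item[(a)] Let $n\geq2$, and let $G=\Z$ or $G=\Z_p$ with $p>n^2$. There are an $n$-set $A\subseteq G$ and an admissible family $\F$ of degree at most $\lfloor n/2\rfloor+1$ with no $\F$-sequencing.
\item[(b)] Let $n\geq8$, $1\leq d\leq n$ and $A=G=\Z_n$. There is an admissible family $\F$ of degree at most $d$ with at most $e^{-d/32}n!$ $\F$-sequencings.
\end{itemize}
\end{prop}
\begin{proof}
In both examples the sets $F_{ij}$ not mentioned are empty.

(a) Take $A=\{0,\dots,n-1\}$ and $d=\lfloor n/2\rfloor+1$. Let $F_{0j}=\{(j-1)d,\dots,jd-1\}$ for $1\leq j\leq n-1$. All the sums and forbidden values lie in $[0,n^2]$, so we may work in $\Z$. The partial sums never decrease, so by induction an $\F$-sequencing has $s_j\geq jd$ for $j\leq n-1$. Then $s_{n-1}>n(n-1)/2=\Sigma(A)$, which is impossible.

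(b) Fix a $d$-set $F\subseteq\Z_n$, and put $F_{2r-2,2r}=F$ for $1\leq r\leq\lceil n/8\rceil$. Expose a random ordering two entries at a time. Before the $r$-th pair, more than $3n/4$ elements are unused. So each $f\in F$ is the sum of at least $n/2-2\geq n/4$ ordered pairs of distinct unused elements. The sum of the $r$-th pair therefore lies in $F$ with conditional probability at least $d/(4n)$. The claim follows from $(1-d/(4n))^{n/8}\leq e^{-d/32}$.
\end{proof}

\section{Applications: multisets, completions and the grasshopper}
Because the forbidden values are arbitrary, we can forbid whole cosets, and this lets us allow repeated elements. Definition \ref{def} applies unchanged to a list $A$ of $n$ elements of $G$.

\begin{thm}\label{multi}
Let $A$ be a list of $n$ elements of an abelian group, none occurring more than $\mu$ times. Let $\F$ be admissible for $A$ and of degree at most $d$. If $n\geq131\mu d$, then at least $e^{-320\mu d}n!$ of the $n!$ permutations of the list are $\F$-sequencings.
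\end{thm}
\begin{proof}
Give the copies of each element distinct second coordinates in $\Z_\mu$. This produces an $n$-subset of $G\times\Z_\mu$. The family $(F_{ij}\times\Z_\mu)$ is admissible for it and has degree at most $\mu d$. Apply Theorem \ref{main} and project to $G$.
\end{proof}

\begin{cor}\label{gamma}
Let $A$ be a list of $n$ nonzero elements of an abelian group, none occurring more than $\mu$ times.
\begin{itemize}
\item[(a)] If $\Gamma$ is a graph on $\{1,\dots,n\}$ of maximum degree at most $d$, and $n\geq131\mu d$, then $A$ has a $\Gamma$-sequencing.
\item[(b)] If $n\geq131\mu t$, then $A$ has a $t$-weak sequencing.
\end{itemize}
The proportion of such permutations is at least $e^{-320\mu d}$ in (a) and $e^{-320\mu t}$ in (b).
\end{cor}
\begin{proof}
For (a), take $F_{ij}=\{0\}$ on the edges of $\Gamma$. For (b), take $F_{ij}=\{0\}$ when $2\leq j-i\leq t$, and note that consecutive partial sums always differ. With all other sets empty, these families are admissible and have degree at most $d$ and $t$ respectively.
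\end{proof}

The product $\mu t$ is the right parameter. Take each nonzero element of $\Z_q$ exactly $\mu$ times, where $q\geq3$ and $\mu\geq2$. The sums $s_0,\dots,s_q$ cannot be distinct, so there is no $q$-weak sequencing, although $\mu q\leq3n/2$. We recall that Costa has also studied weak sequenceability of multisets, under different hypotheses: many distinct entries, and no prime up to $t$ dividing $|G|$.

Our next application says that the beginning of an ordering may be chosen in any valid way, as long as $131d$ elements are left.

\begin{thm}\label{extend}
Let $A$ be an $n$-subset of an abelian group, and let $\F$ be admissible for $A$ and of degree at most $d$, where $d\geq1$. Let $v_1,\dots,v_h$ be distinct elements of $A$, and set $s_n=\Sigma(A)$. Suppose that $s_j-s_i\notin F_{ij}$ for all $i<j$ in $\{0,\dots,h\}\cup\{n\}$. If $n-h\geq131d$, then $(v_1,\dots,v_h)$ extends to an $\F$-sequencing of $A$.
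\end{thm}
\begin{proof}
Let $A'=A\setminus\{v_1,\dots,v_h\}$, and define $\F'$ by
$$F'_{0,j-h}=\bigcup_{i\leq h}\big(F_{ij}-(s_h-s_i)\big)\quad(h<j\leq n),\qquad F'_{i-h,j-h}=F_{ij}\quad(h<i<j\leq n).$$
This family has degree at most $d$. It satisfies condition (a) of Definition \ref{def} by the hypothesis for $j=n$, and it inherits condition (b) from $\F$. By Theorem \ref{main}, $A'$ has an $\F'$-sequencing, which we append to $(v_1,\dots,v_h)$.
\end{proof}

Here the linear bound is needed even when only $0$ is forbidden. Let $h\geq t\geq3$, and let $v_1,\dots,v_h$ be distinct positive integers. Let $A$ consist of these and of the $t-1$ negative integers $s_i-s_h$ with $h-t<i<h$. The prefix satisfies the hypothesis on partial sums for the family that defines $t$-weak sequencings. However, every choice of $v_{h+1}$ creates a zero sum of at most $t$ consecutive terms.

Finally, taking $F_{0j}=M_j$ in Theorem \ref{main} gives a version of K\'os's theorem in every abelian group, with a smaller constant.

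\begin{cor}
Let $A$ be an $n$-subset of an abelian group $G$, and let $M_1,\dots,M_{n-1}$ be subsets of $G$ of size at most $n/131$. Then $A$ has an ordering with $s_j\notin M_j$ for $1\leq j\leq n-1$.
\end{cor}

Two questions remain open. The first is whether $1/131$ in the existence statement can be replaced by $1/2-o(1)$, which would match Proposition \ref{sharp}(a). The second is whether a linear bound holds in nonabelian groups, say when all the sets $F_{in}$ are empty. Our proof does not extend to that setting, because it needs $s_t=y_t$ whenever the stack is empty.

\end{document}
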